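# PENALTY AND DIAMETER IN THE D.C. FORMULATION OF THE MINIMUM MAXIMAL FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum maximal flow problem becomes a D.C. optimization problem through an extended gap function, which charges a penalty $\beta$ for lowering arc flows. The associated local search moves on the graph of vertex flows at which this function vanishes. We ask how the diameter of that graph depends on $\beta$. For networks with at most $m$ inner nodes and $n$ arcs, where $n\ge\max\{2m,3\}$ and parallel arcs are allowed, we prove that the worst-case diameter is $\Theta(n\lceil m/\beta\rceil)$, uniformly in $\beta\ge1$. For $\beta\ge m-1$ the graph consists of all maximal vertex flows. Its diameter is then at most $2n+m$, and it can reach $2n-20$ while the flow polytope has diameter at most $n+5$. Thus the worst-case diameter is linear for zero penalty and for an exact penalty, but of order $nm$ for each fixed positive penalty.

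*Key words and phrases.* Minimum maximal flow, gap function, exact penalty, efficient set, diameter, network simplex method.

## 1. Introduction

Let $(V,s,t,E,\partial^+,\partial^-,c)$ be a network with source $s$, sink $t$, $m\ge1$ further nodes, called *inner nodes*, and $n$ arcs. Arc $h$ runs from $\partial^+h$ to $\partial^-h$ and has a positive integer capacity $c_h$. Parallel arcs are allowed. If $A$ is the incidence matrix of the inner nodes, the feasible flows form the polytope

$$X=\{\,x\in\mathbb R^n\mid Ax=0,\ 0\le x\le c\,\},\tag{1.1}$$

whose vertex set we denote by $X_V$. A flow $x\in X$ is *maximal* when it is the only $y\in X$ with $y\ge x$, and $X_M$ is the set of such flows. The *minimum maximal flow problem*, due to Shi-Yamamoto [9], asks for a member of $X_M$ of least flow value. The algorithms of Gotoh-Thoai-Yamamoto [7], Shigeno-Takahashi-Yamamoto [10] and Yamamoto-Zenke [14] for this NP-hard problem combine a global method with local search.

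Yamamoto-Zenke [14] describe maximality by an *extended gap function*. With the same penalty $\beta\ge0$ on every arc, and $e$ the row vector of ones, it reads

$$\bar g_\beta(x)=\max\{\,ey-\beta ez\mid y\in X,\ y+z\ge x,\ z\ge0\,\}-ex.\tag{1.2}$$

We call the members of

$$X_\beta=\{\,x\in X\mid \bar g_\beta(x)\le0\,\}\tag{1.3}$$

*stable*. Theorem 4.3 of [14] implies that a penalty $\beta\ge n$ is *exact*, i.e., $X_\beta=X_M$. A smaller penalty models a network in which arc flows can be lowered at a price. It also enlarges the convex set $\{x\mid\bar g_\beta(x)\ge0\}$ from which concavity cuts are derived, and its stable flows are still maximal.

Let $\Gamma_\beta$ be the graph on $X_\beta\cap X_V$ in which two flows are adjacent when they are the ends of an edge of $X$. This is the graph on which the local search of [14, Subsection 4.2] moves when the penalty is $\beta$. Let $\Delta(m,n,\beta)$ be its largest diameter over all networks with at most $m$ inner nodes and at most $n$ arcs.

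Our aim is to find how $\Delta$ depends on the penalty. For $\beta\ge1$ and $n\ge\max\{2m,3\}$ we prove

$$\frac n8\left\lceil\frac{m}{32\beta}\right\rceil\ \le\ \Delta(m,n,\beta)\ \le\ 2n\left\lceil\frac{2m}{\beta}\right\rceil+m.\tag{1.4}$$

The penalty is already exact when $\beta\ge m-1$. In that case, for $m\ge5$ and $n\ge11$, we prove

$$2n-20\ \le\ \Delta(m,n,\beta)\ \le\ 2n+m.\tag{1.5}$$

The connectedness of the efficient vertices of a linear multicriteria problem is classical (see Steuer [12]). The closest quantitative result is that of Borgwardt-De Loera-Finhold [2], who proved the Hirsch bound for network flow polytopes. It bounds the diameter of $X$ and of each of its faces by $n+m$. Since $X_0$ is a face, $\Delta(m,n,0)\le n+m$. For $\beta>0$ the set $X_\beta$ is in general a nonconvex union of faces, and a short path in $X$ may leave it.

Other methods keep control of an objective vector along the path, but their bounds are superlinear. The cost-scaling simplex methods of Tarjan [13] and Orlin [8] spend $O(nm)$ pivots on each scaling phase. The shadow simplex analysis of Dadush-Hähnle [5] gives $O(d^3\log d)$ steps on totally unimodular polyhedra of dimension $d$. We know of no earlier linear bound for the graph of maximal flows. On the other side, the networks of Zadeh [15], and those with interval costs of Brunsch et al. [3], slow down particular algorithms by making flow oscillate on a few arcs. We borrow this device, but our lower bound holds for every path in $\Gamma_\beta$.

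Section 2 characterizes stable flows by node potentials. Section 3 gives a pivoting procedure and derives the upper bounds, and Section 4 constructs networks for the lower bounds. The last section states what remains open. Two routine proofs are deferred to the Appendix. Throughout, $\xi^+=\max\{\xi,0\}$.

## 2. Stable Flows

### 2.1. Darts and Certificates

Identify $s$ with $t$, and let $W$ be the resulting set of $m+1$ nodes. Feasible flows are then circulations. Each arc $h$ gives a *forward dart* $a$ from $\partial^+h$ to $\partial^-h$ and a *backward dart* $\bar a$ in the opposite direction. Each is the *reverse* of the other, and a bar always denotes reversal. Put

$$x_a=x_h,\quad u_a=c_h,\quad\gamma_a=1;\qquad x_{\bar a}=-x_h,\quad u_{\bar a}=0,\quad\gamma_{\bar a}=-1-\beta.$$

Then

$$X=\Big\{\,x\ \Big|\ \sum_{a\text{ leaving }v}x_a=0\ \text{ for all } v\in W,\quad x_a\le u_a\ \text{ for all darts } a\,\Big\}.\tag{2.1}$$

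A dart is *open* at $x$ if $x_a<u_a$, and *closed* otherwise. An arc is *free* if both its darts are open. A *cycle* is a directed cycle of darts without repeated nodes. The *gain* of a cycle or path is the sum of $\gamma_a$ over its darts. We use two standard facts (see Ahuja-Magnanti-Orlin [1]).

- **(F1)** For $x,y\in X$, the difference $y-x$ is a nonnegative combination of unit flows around cycles all of whose darts satisfy $x_a<y_a$.
- **(F2)** A flow is a vertex if and only if its free arcs form a forest. Adjacent vertices differ by a multiple of the unit flow around one cycle.

Given $\pi\in\mathbb R^W$, the *slack* of a dart $a$ from $v$ to $w$ is $\sigma_a(\pi)=\pi(w)-\pi(v)-\gamma_a$. Note that

$$\sigma_a(\pi)+\sigma_{\bar a}(\pi)=\beta.\tag{2.2}$$

We call $\pi$ a *certificate* of $x$ if every dart open at $x$ has nonnegative slack.

Lemmas 2.1 and 2.3 below hold for any real bounds with $u_a+u_{\bar a}>0$ in (2.1), and we shall use them for perturbed bounds.

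**Lemma 2.1.** *For $x\in X$ the following are equivalent.*

(i) *$x$ is stable.*

(ii) *No cycle of open darts has positive gain.*

(iii) *$x$ has a certificate.*

(iv) *$x$ maximizes $\lambda x$ over $X$ for some $\lambda$ with $e\le\lambda\le(1+\beta)e$.*

*The certificate in* (iii) *can be chosen with values in $[0,m]$.*

*Proof:* See Appendix. □

By (iv), the stable flows are the solutions of a linear program with interval objective coefficients, as studied by Steuer [11].

**Corollary 2.2.** *We have $X_0\subseteq X_\beta\subseteq X_M$. Moreover $X_\beta=X_0$ if $\beta<2/m$, and $X_\beta=X_M$ if $\beta\ge m-1$.*

*Proof:* By (F1), a flow is maximal if and only if no open cycle consists of forward darts alone. A cycle with $i$ forward and $j$ backward darts has $i+j\le m+1$ and gain $i-(1+\beta)j$. This gives the inclusions. If $i>j$, then $j\le m/2$ and the gain is at least $1-\beta m/2$. If $j\ge1$, the gain is at most $m-1-\beta$. The two equalities follow from Lemma 2.1 (ii). □

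### 2.2. Nearby Certificates

The bound $m\beta$ in the next lemma is a proximity estimate of a familiar kind; compare Cook et al. [4] and Goldberg-Tarjan [6].

**Lemma 2.3.** *Any two stable flows $x$ and $x^*$ have certificates $\pi$ and $\pi^*$, respectively, such that*

$$0\le\pi^*(v)-\pi(v)\le\min\{2m,\,m\beta\}\qquad\text{for all }v\in W.$$

*Proof:* Choose $\pi^*$ with values in $[0,m]$. The certificates of $x$ lying below $\pi^*$ form a closed set that is preserved by componentwise maxima. Since constants may be added to a certificate, this set has a member with values in $[-m,0]$. Hence it has a greatest element $\pi$, and $\varphi=\pi^*-\pi$ satisfies $\min\varphi=0$ and $\max\varphi\le2m$.

To obtain $\max\varphi\le m\beta$, we show that consecutive values of $\varphi$ differ by at most $\beta$. Suppose there is a larger gap, and let $S$ be the set of nodes above it. Every dart $b$ leaving $S$ satisfies

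$$\sigma_b(\pi^*)<\sigma_b(\pi)-\beta.\tag{2.3}$$

Since $\pi$ cannot be raised on $S$, some dart $a$ leaving $S$ is open at $x$ and has $\sigma_a(\pi)=0$. By (2.3) it is closed at $x^*$, so $x_a<x^*_a$. The net flow out of $S$ is zero for both flows, so another dart $b$ leaving $S$ has $x_b>x^*_b$. Then $b$ is open at $x^*$ and $\bar b$ is open at $x$. Hence $\sigma_b(\pi^*)\ge0$ and, by (2.2), $\sigma_b(\pi)\le\beta$. This contradicts (2.3). □

## 3. Short Walks between Stable Vertices

For $\beta>0$ put

$$\kappa=\min\{\,m,\ \lceil2m/\beta\rceil\,\},\tag{3.1}$$

so that $\pi^*-\pi\le\kappa\beta$ in Lemma 2.3. Until Theorem 3.5 we assume that the graph on $W$ is connected.

### 3.1. Perturbation

Choose numbers $\eta_a>0$ with $\sum_a\eta_a<1/2$ which, together with $1$, are linearly independent over the rationals. Let $X'$ be the polytope (2.1) with bounds $u_a+\eta_a$.

**Lemma 3.1.**

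(i) *At every vertex of $X'$ the free arcs form a spanning tree.*

(ii) *There is a map from the stable vertices of $X'$ onto the stable vertices of $X$ with the following property. If two adjacent vertices of $X'$ have a common certificate, their images coincide or are the ends of an edge of $X$ contained in $X_\beta$.*

*Proof:* See Appendix. □

### 3.2. The Pivoting Procedure

We work in $X'$, with a stable starting vertex $x$ and a stable target vertex $x^*$. Root the tree of $x^*$ at any node $r$. For $v\ne r$, let $p_v$ be the dart of this tree from $v$ to its parent. The words *parent* and *child* always refer to this fixed tree. Each dart leaving a node $v$ has exactly one of four types:

- **A:** it is closed at $x^*$;
- **B:** it is $\bar p_w$ for a child $w$ of $v$;
- **C:** it is $p_v$;
- **D:** its reverse is closed at $x^*$.

There are $n-m$ darts of type A and $m$ of each of the types B and C. For these three types the reverse dart is open at $x^*$.

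The procedure maintains the current vertex $x$ and a certificate $\pi\le\pi^*$ of it. One node holds a *token*. Every other node has a *pointer*, which is the dart of the current tree that leaves it toward the token. A node $v$ is *settled* when $\pi(v)=\pi^*(v)$. Potentials never decrease, so a settled node stays settled.

`/** WALK procedure **/`

⟨0⟩ (initialization) Take $\pi$ and $\pi^*$ from Lemma 2.3 and give the token to $r$. All nodes are *unfinished*.

⟨k⟩ (iteration $k$) Let $v$ be the node holding the token.

⟨k1⟩ (raising) Raise $\pi(v)$ as far as possible while $\pi\le\pi^*$ and $\pi$ remains a certificate of $x$. If $v$ is still unsettled, select an open dart of slack zero leaving $v$ and go to ⟨k3⟩.

⟨k2⟩ (following the target) If some open dart leaving $v$ is of type A, or equals $\bar p_w$ for an unfinished child $w$, select one such dart. Otherwise declare $v$ *finished*; then stop if $v=r$, and select $p_v$ if $v\ne r$.

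⟨k3⟩ (pivot) Make the selected dart $a$ the pointer of $v$. If its arc is free, then $\bar a$ is also a pointer; set $b:=\bar a$. Otherwise the pointers contain exactly one cycle; send flow around it until a dart $b$ closes. In either case erase the pointer $b$, give the token to its tail, and begin the next iteration.

The moving root is taken from Orlin's premultiplier algorithm [8], and Step k1 resembles the relabeling of Goldberg-Tarjan [6]. The order in Step k2, children before parent, adapts the insertion order of Borgwardt-De Loera-Finhold [2]. What we add is the ceiling $\pi^*$ on the potentials, which by Lemma 3.2 keeps Step k1 from undoing Step k2.

Suppose that every dart selected so far was open. Theorem 3.4 will show that this persists. By Lemma 3.1 (i), each change of flow closes exactly one dart and moves $x$ along an edge of $X'$. After Step k3 the pointers again form the current tree, directed toward the token. We also have the following two properties.

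- **(P1)** A closed dart reopens only when its reverse is selected.
- **(P2)** Between two selections of a dart, its reverse is selected.

For (P1), the flow on a non-free arc changes only when its open dart is selected. For (P2), the tail of a selected dart regains the token only when that pointer is erased. This happens when the reverse is selected or when the dart closes, and in the latter case (P1) applies.

**Lemma 3.2.** *Let $a$ be a dart of type A, B or C. Once its tail is settled, $\sigma_{\bar a}(\pi)\ge0$, and $\bar a$ is never selected in Step k1.*

*Proof:* Let $a$ run from $v$ to $w$. Since $\pi(v)=\pi^*(v)$ and $\bar a$ is open at $x^*$,

$$\sigma_{\bar a}(\pi)=\sigma_{\bar a}(\pi^*)+\pi^*(w)-\pi(w)\ \ge\ \pi^*(w)-\pi(w)\ \ge\ 0.$$

The slack is positive when $w$ is unsettled, and only unsettled nodes select in Step k1. □

**Lemma 3.3.** *From the moment a node $v$ is declared finished, the following hold.*

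(i) *$\bar p_w$ is closed for every unfinished child $w$ of $v$.*

(ii) *$x_a\ge x^*_a$ for every dart $a$ of type A, B or D leaving $v$.*

(iii) *$x_{p_v}\le x^*_{p_v}$ if $v\ne r$.*

*Proof:* A finished node is settled. Assertion (i) holds when $v$ is declared finished. By (P1), $\bar p_w$ can reopen only through a selection of $p_w$. By Lemma 3.2 this selection occurs in Step k2, so $w$ is then finished. This proves (i).

We prove (ii) and (iii) by induction from the leaves toward $r$. A dart of type A leaving $v$ is closed when $v$ is declared finished. Its reverse, being of type D, is never selected in Step k2, and Lemma 3.2 excludes Step k1. So the dart stays closed. For a dart of type D, $x^*_a$ is the least feasible value of $x_a$. For $a=\bar p_w$, use (i) while $w$ is unfinished, and (iii) for $w$ afterwards. This proves (ii). Conservation at $v$ now gives (iii). □

**Theorem 3.4.** *The WALK procedure is well defined and stops at $x^*$. Consecutive vertices of the walk have a common certificate. There are at most $n+m$ selections in Step k2. There are at most $(2\kappa-1)n$ selections in Step k1 if $\beta>0$, and none if $\beta=0$.*

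*Proof:* (correctness) If $v$ stays unsettled in Step k1, the raising was stopped by an open dart of slack zero, so a selection is possible. The only selection not explicitly required to be open is that of $p_v$ in Step k2. It is open by Lemma 3.3 (iii), because $p_v$ is open at $x^*$. By induction, all selected darts are open.

The only dart that can open in Step k3 is the reverse of the selected one. Its slack is $\beta$ after a selection in Step k1, by (2.2), and nonnegative after a selection in Step k2, by Lemma 3.2. Hence $\pi$ certifies both the old and the new vertex.

(selections in Step k2) We show that no dart is selected twice in this step. After a dart of type A or C is selected there, its reverse is never selected again. Indeed, Lemma 3.2 excludes Step k1, and the reverse is ineligible in Step k2 because it is of type D or leads to a finished child. So (P2) excludes a second selection.

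After $\bar p_w$ is selected in Step k2, a second selection must be preceded by a selection of $p_w$, which by Lemma 3.2 also occurs in Step k2. Then $w$ is finished and $\bar p_w$ is no longer eligible. The total is therefore at most $(n-m)+2m$.

(selections in Step k1) If $\beta=0$, all nodes are settled from the start. Let $\beta>0$ and fix an arc. Once one of its darts is selected in Step k2, the tail of that dart is settled, and by Lemma 3.2 neither dart is selected in Step k1 again. By (P2), the selections of this arc in Step k1 therefore alternate, say $a,\bar a,a,\dots$.

When $a$ is selected, $\bar a$ has slack $\beta$. Since potentials never decrease, the potential of the tail $w$ of $\bar a$ must rise by at least $\beta$ before $\bar a$ is next selected in Step k1. At each such selection $w$ is unsettled, so its total rise is less than $\kappa\beta$. Thus $\bar a$ is selected at most $\kappa-1$ times in Step k1, and $a$ at most $\kappa$ times.

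(final vertex) The procedure therefore stops, with $r$ finished. Lemma 3.3 (ii) and conservation show that $x$ and $x^*$ agree on all darts leaving $r$.

Suppose that $v$ is finished and the two flows agree on all darts leaving $v$. Let $w$ be a child of $v$. Then $\bar p_w$ is open at $x$, so $w$ is finished by Lemma 3.3 (i). Since $x_{p_w}=x^*_{p_w}$, Lemma 3.3 (ii) and conservation show that the flows agree on all darts leaving $w$. Descending the tree gives $x=x^*$. □

### 3.3. Upper Bounds

**Theorem 3.5.** *Let $\beta>0$. Any two stable vertices of $X$ are joined by a path of at most*

$$2n\min\{\,m,\ \lceil2m/\beta\rceil\,\}+m$$

*edges of $X$, each contained in $X_\beta$.*

*Proof:* If the graph on $W$ is connected, lift the two vertices to $X'$ by Lemma 3.1, run the WALK procedure, and map the walk back to $X$. By Theorem 3.4 it has at most $(2\kappa-1)n+n+m$ edges. In general $X$ and $X_\beta$ are products over the connected components. We treat these one after another, with the same $\kappa$, and add the bounds. □

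**Corollary 3.6.** *Any two maximal vertex flows are joined by a path of at most $2n+m$ edges of $X$, each consisting of maximal flows.*

*Proof:* By Corollary 2.2, $X_M=X_{2m}$. Apply Theorem 3.5 with $\beta=2m$. □

**Remark 3.7.** Apart from the bound $2m$ in Lemma 2.3, the proof of Theorem 3.5 uses the gains only through (2.2). For any row vector $\lambda^0$ we may therefore give the two darts of arc $h$ the gains $\lambda^0_h$ and $-\lambda^0_h-\beta$. It follows that the vertices of $X$ that are optimal for some $\lambda$ with $\lambda^0\le\lambda\le\lambda^0+\beta e$ induce a graph of diameter at most $2nm+m$, whatever $\lambda^0$ and $\beta$ are.

## 4. Networks of Large Diameter

Both constructions contain a *bundle* of $K$ parallel arcs of capacity one. By (F2), the total flow on a bundle changes by at most one along an edge of $X$. No arc leaves $t$ in any of our networks, so they satisfy the assumption of [14] that there is no $t$-$s$-path.

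### 4.1. Exact Penalty

**Theorem 4.1.** *For every $n\ge11$ there is a network with five inner nodes and $n$ arcs whose graph of maximal vertex flows has diameter at least $2n-20$.*

*Proof:* Let $K=n-10$ and call the inner nodes $1,\dots,5$. Take a bundle from $3$ to $4$, and the following ten arcs of capacity $K$:

$$(s,1),\ (s,2),\ (1,3),\ (2,3),\ (3,t),\ (4,1),\ (4,2),\ (1,5),\ (2,5),\ (5,4).$$

Let $x^1$ send $K$ units along $s,2,3,t$ and $K$ units around $4,1,5,4$. Its unsaturated arcs all run along the path $s,1,3,4,2,5$, so it is maximal. It has no free arc, so it is a vertex. Define $x^2$ by exchanging nodes $1$ and $2$. The bundle is empty in both flows.

Consider any maximal flow in which the bundle is not saturated. By conservation at $3$, one of $(1,3)$ and $(2,3)$ is unsaturated. By conservation at $4$, so is one of $(4,1)$ and $(4,2)$. Maximality forbids $(i,3)$ and $(4,i)$ to be unsaturated together. Hence the unsaturated ones among these four arcs are exactly $(1,3),(4,2)$, as in $x^1$, or exactly $(2,3),(4,1)$, as in $x^2$.

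Flows of the two kinds differ on all four arcs, which form an undirected cycle. If two such flows were adjacent vertices, by (F2) they would differ nowhere else. But passing from the first kind to the second raises the flow on $(1,3)$ and lowers it on $(4,1)$, which would violate conservation at $1$.

Every path of maximal vertices from $x^1$ to $x^2$ must therefore saturate the bundle and empty it again. This takes at least $2K$ edges. □

Together with Corollaries 2.2 and 3.6, this proves (1.5). By [2], the polytope $X$ of this network has diameter at most $n+5$.

### 4.2. Inexact Penalty

With a smaller penalty the bundle can be forced to fill and empty many times. Fix $\beta>0$ and positive integers $k$ and $K$, and put

$$\ell=\lfloor2\beta\rfloor+2,\qquad L=\lceil2k\ell/\beta\rceil.\tag{4.1}$$

The network $\mathcal N(k,K)$ consists of the following parts. All paths are directed, and they share only the nodes named.

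- An arc from $s$ to a node $o$.
- The *bypass*, a path of $L$ arcs from $o$ to $t$.
- The *stem*, a path of $L$ arcs from $o$ to $v_k$.
- The *first spine*, a path through $v_k,v_{k-1},\dots,v_1$ in this order, with $\ell$ arcs between consecutive named nodes.
- The *second spine*, a path through $w_1,w_2,\dots,w_k=t$ in this order, again with $\ell$ arcs between consecutive named nodes.
- A bundle from a node $P$ to a node $Q$.
- For $i=1,\dots,k$, *entry $i$* and *exit $i$*. These are the arcs $(v_i,P)$ and $(Q,w_i)$ for odd $i$, and $(v_i,Q)$ and $(P,w_i)$ for even $i$.

Entries and exits have capacity $K$. All other arcs outside the bundle have capacity $kK$. The network is acyclic. Let $\theta(x)$ denote the flow on the stem, and put

$$f_i(\theta)=\min\{\,K,\ (\theta-(i-1)K)^+\,\}.$$

**Lemma 4.2.** *In every stable flow $x$ of $\mathcal N(k,K)$, entry $i$ and exit $i$ both carry $f_i(\theta(x))$.*

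*Proof:* Let $\theta=\theta(x)$. Define a flow $y$ that agrees with $x$ on $(s,o)$, the bypass and the stem, and carries $f_i(\theta)$ on entry $i$ and exit $i$. Conservation determines $y$ on the spines. It also requires a total of $\sum_i(-1)^{i-1}f_i(\theta)$ on the bundle. This number lies in $[0,K]$, so $y$ can be chosen in $X$.

Suppose that $x$ and $y$ differ on an entry or exit. By (F1), some cycle $C$ through that arc satisfies $x_a<y_a$ on all its darts. It is open at $x$ and avoids $(s,o)$, the bypass and the stem. Its visits to $\{P,Q\}$ cut it into one or two pieces. Each piece is a bundle dart or passes through a spine, and at least one piece is of the latter kind.

A piece through a spine uses two entries or two exits. One of them, of index $i$, is used forward, and the other, of index $j\ne i$, is used backward. Since $x_a<y_a$ on both darts, $f_i(\theta)>0$ and $f_j(\theta)<K$. Hence $i<j$. The piece follows the first spine from $v_j$ to $v_i$, or the second from $w_i$ to $w_j$. In both cases it runs forward along the spine for at least $\ell$ arcs, so its gain is at least $\ell+1-(1+\beta)>0$.

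A bundle dart has gain at least $-1-\beta$. Thus $C$ has gain at least $\ell-1-2\beta>0$, contradicting Lemma 2.1. □

**Lemma 4.3.** *The graph $\Gamma_\beta$ of $\mathcal N(k,K)$ has diameter at least $kK$.*

*Proof:* (step length) Let $x$ and $x'$ be adjacent stable vertices with $\delta=\theta(x')-\theta(x)>0$. By (F2), every arc flow changes by $0$ or $\pm\delta$. By Lemma 4.2, the changes on the entries are nonnegative and sum to $\delta$. So exactly one entry changes, and the exit of the same index is the only exit that changes. By conservation at $P$, the total flow on the bundle changes by $\pm\delta$. Hence $\delta\le1$. It remains to find stable vertices with $\theta=0$ and $\theta=kK$.

(empty stem) Let $x^0$ send $kK$ units through $(s,o)$ and the bypass. It has no free arc, so it is a vertex. An open cycle containing a forward dart goes from $o$ to $t$ along a directed path through the stem, and returns backward along the bypass. Its gain is at most

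$$L+2(k-1)\ell+3-(1+\beta)L\ \le\ 3-2\ell\ <\ 0.$$

Thus $x^0$ is stable.

(full stem) Let $x^1$ send $kK$ units through $(s,o)$ and the stem, saturating all entries and exits. The bundle is then full or empty. The free arcs lie on the spines, so $x^1$ is a vertex.

An open cycle within a spine or within the bundle has gain $-\beta$. Any other open cycle starts at $t$ and runs backward along the second spine and an exit. It then uses at most one bundle dart, and runs backward along an entry, the first spine and the stem to $o$. It returns to $t$ forward along the bypass or backward along $(s,o)$. Such a cycle has at most $L+1$ forward darts and at least $L+2$ backward darts, so its gain is negative. Thus $x^1$ is stable. □

**Theorem 4.4.** *For $\beta>0$ and $n\ge\max\{2m,3\}$,*

$$\Delta(m,n,\beta)\ \ge\ \frac n8\left\lceil\frac{\beta m}{8(1+\beta)^2}\right\rceil .$$

*Proof:* Let $k=\lfloor\beta m/(8(1+\beta)^2)\rfloor$, so that $k\le m/32$. It suffices to show $\Delta(m,n,\beta)\ge\frac n4\max\{1,k\}$.

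Suppose $k\ge1$, and take $K=n-m-2k\ge n/4$. The network $\mathcal N(k,K)$ has $m_0=2L+2(k-1)\ell+2$ inner nodes and $m_0-1+2k+K$ arcs. Since $2\le\ell\le2(1+\beta)$,

$$m_0\le2k\ell\left(\frac2\beta+1\right)\le\frac{8k(1+\beta)^2}{\beta}\le m.$$

The number of arcs is then at most $n$, and Lemma 4.3 gives diameter at least $kn/4$.

Suppose $k=0$, and let $j=\lfloor(n-1)/2\rfloor\ge n/4$. Take an arc of capacity $j$ from $s$ to a single inner node, and $2j$ arcs of capacity one from that node to $t$. Every flow of value $j$ maximizes $ex$ and is therefore stable. Two such vertex flows that use disjoint sets of unit arcs are at distance at least $j$, because an edge of $X$ changes at most two of these arcs. □

**Corollary 4.5.** *Let $n\ge\max\{2m,3\}$. Then* (1.4) *holds for all $\beta\ge1$, so $\Delta(m,n,\beta)=\Theta(n\lceil m/\beta\rceil)$ with absolute constants in this range. For each fixed $\beta>0$ we have $\Delta(m,n,\beta)=\Theta(nm)$, with constants depending on $\beta$.*

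*Proof:* Combine Theorems 3.5 and 4.4, using $(1+\beta)^2\le4\beta^2$ for $\beta\ge1$. □

**Remark 4.6.** The lower bound also applies to the distance from an optimal solution. In $\mathcal N(k,K)$, merge $s$ and $t$ into an inner node. Split $v_k$ into a new source, which takes its outgoing arcs, and a new sink, which takes its incoming arc. The sets $X$ and $X_\beta$ are unchanged, and the flow value becomes $\theta$. Any local search in $\Gamma_\beta$ that starts from $x^1$ then needs at least $kK$ moves to reach the minimum value $0$.

## 5. Conclusion and Further Works

We have determined the order of the worst-case diameter of $\Gamma_\beta$ for every $\beta\ge1$ when $n\ge\max\{2m,3\}$. In this range it is linear in $n$ exactly when the penalty is at least a constant fraction of $m$. A large penalty, chosen in [14] to make the formulation exact, thus also keeps the feasible vertices close to one another.

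We have not determined the order when $\beta$ tends to zero with $m$. For $\beta<2/m$ the diameter is at most $n+m$, since $X_\beta=X_0$. For $2/m\le\beta<1$ our bounds are $\Omega(\beta nm)$ and $O(nm)$. The additive gap in (1.5) also remains.

The WALK procedure needs its target in advance, and the flow value may rise along the way. It therefore does not solve the minimum maximal flow problem. It would be useful to know how far the value must rise on a path from a local optimum to a global one.

## Appendix

**Proof of Lemma 2.1.** For given $y$, an optimal choice in (1.2) is $z=(x-y)^+$. Hence

$$\bar g_\beta(x)=\max_{y\in X}\ \sum_a\gamma_a(y_a-x_a)^+,$$

where the sum is over all darts. By (F1), this sum is a nonnegative combination of gains of open cycles. Conversely, sending a small amount around an open cycle of positive gain makes it positive. Thus (i) and (ii) are equivalent.

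Assume (ii). Let $\pi(w)$ be the largest gain of a path of open darts ending at $w$, the trivial path included. Then $0\le\pi(w)\le m$. Since no open cycle has positive gain, $\pi$ is a certificate.

Assume (iii). Put $q_h=\pi(\partial^-h)-\pi(\partial^+h)$, and let $\lambda_h$ be the point of $[1,1+\beta]$ nearest to $q_h$. If $\lambda_h>q_h$, the forward dart of $h$ has negative slack and is closed. If $\lambda_h<q_h$, the same holds for the backward dart. So $x$ maximizes $(\lambda-q)y$ over $X$. Since $qy=0$ for every circulation $y$, (iv) follows.

Finally, a unit of flow around a cycle changes $\lambda x$ by at least the gain of the cycle. So (iv) implies (ii). □

**Proof of Lemma 3.1.** (i) The free arcs form a forest. If it were not a spanning tree, some nonempty cut would contain no free arc. Conservation across that cut would give a nontrivial rational relation among $1$ and the $\eta_a$.

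(ii) For a vertex $x$ of $X'$, let $\hat x$ be the circulation in which every arc outside the tree of $x$ is at the corresponding unperturbed bound. It is an integer vector, and it differs from $x$ by less than $1/2$ in each coordinate. Hence $\hat x_a<u_a+1$ for every dart, so $\hat x\in X$. By (F2) it is a vertex. Every dart closed at $x$ is closed at $\hat x$, so every certificate of $x$ is a certificate of $\hat x$.

Let $x$ and $y$ be adjacent in $X'$. The bounds tight at both, together with conservation, define a line. The corresponding unperturbed bounds define a face of $X$ of dimension at most one, which contains $\hat x$ and $\hat y$. A dart open somewhere on the segment between $\hat x$ and $\hat y$ is open at one of its ends. So a common certificate of $x$ and $y$ certifies the whole segment.

It remains to show that every stable vertex $v$ of $X$ is an image. Take $\lambda$ for $v$ from Lemma 2.1 (iv), and take $\mu$ whose unique maximizer over $X$ is $v$. Some vertex $x$ of $X'$ maximizes $\lambda+\delta\mu$ for all sufficiently small $\delta>0$. It then maximizes $\lambda$, so it is stable. The multipliers that prove its optimality for $\lambda+\delta\mu$ involve only conservation and bounds tight at $x$. They therefore also prove that $\hat x$ maximizes $\lambda+\delta\mu$ over $X$. The only such maximizer is $v$, so $\hat x=v$. □
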